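# Quotient-difference tables with positive quotients: exact condition numbers, error analysis and analytic continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Barrio, Jiang and Cheng bounded the rounding errors of the quotient-difference (`qd`) algorithm by recursively defined condition numbers. We determine when these are the true condition numbers of the problem. For a real power series whose `qd` table exists, they are exact at every entry if and only if, possibly after replacing $z$ by $-z$, all $q_m^{(n)}$ are positive and all $e_m^{(n)}$ are negative.

We then study the larger class in which only the $q_m^{(n)}$ are required to be positive. There the recursive numbers can be exponentially too large, yet the algorithm is forward stable. To first order in the rounding unit $u$, the relative errors of $q_m^{(n)}$ and $e_m^{(n)}$ are $O(m^2u)$ and $O(m^3u)$ times the true condition numbers.

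A series of this class with finitely many negative $e$-columns is a rational modification of a Stieltjes series. Every other series of the class continues meromorphically to the Riemann sphere minus one point, and all its poles are positive.

## 1. Introduction

Rutishauser's `qd` algorithm [1] turns the Taylor coefficients of a function into a table of quotients $q_m^{(n)}$ and differences $e_m^{(n)}$. The diagonals of the table give continued fractions, and its columns locate poles [2]. When the table is computed column by column, accuracy is lost quickly, and the algorithm is usually described as unstable [3, 4].

Du, Barrio, Jiang and Cheng [5] attached to each entry $y$ a number $\operatorname{cond}(y)$, obtained by propagating error bounds through the rhombus rules. Up to auxiliary factors, their relative error bounds are $u\operatorname{cond}(y)$ for `qd` and $u+u^2\operatorname{cond}(y)$ for their compensated algorithm `Compqd`. Since $\operatorname{cond}(y)$ is built from the algorithm, these bounds do not say whether the missing digits were lost in the computation or were never determined by the rounded data. For which series is $\operatorname{cond}(y)$ the true condition number $\kappa(y)$?

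In this paper we answer this question for real series whose table exists. Call the table *positive* if all $q_m^{(n)}>0$, and *alternating* if in addition all $e_m^{(n)}<0$.

- We have $\operatorname{cond}=\kappa$ at every entry exactly when the table of $f(z)$ or $f(-z)$ is alternating (Theorem 1).
- For every positive table, whatever the signs of its $e$-columns, the first-order error is bounded by $u\,\kappa(y)$ times a polynomial in $m$ (Theorem 2). The ratio $\operatorname{cond}(y)/\kappa(y)$ can be exponential in $m$ on this class.
- For alternating tables, under an explicit smallness condition on $u$, each computed entry is the exact entry of a nearby series (Theorem 3).
- A series with a positive table is either a rational modification of a Stieltjes series or is meromorphic outside one point (Theorem 4). In particular, the numbers of [5] cannot all be exact for a function with a branch point.

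We use Bauer's description of error propagation by paths in a graph [6]. Stable elimination methods for totally positive and strictly sign regular matrices were studied by de Boor and Pinkus [7] and by Cortés and Peña [8]. Those analyses do not cover `qd`, which never forms the eliminated matrices. Our proof uses instead the auxiliary variable of the differential `qd` algorithm [9].

The closest relatives of Theorem 4 are Stieltjes' theorem, which covers tables with all entries positive, and the Aissen–Edrei–Schoenberg–Whitney theorem on totally positive Toeplitz matrices [10]. From the latter we borrow the idea of removing poles one at a time. Rational functions with totally positive Hankel or Toeplitz minors up to a given order are treated in [11]. Hadamard's theory of Hankel determinants [2] gives continuation only to the largest disc of meromorphy, and Theorem 4 goes beyond that disc.

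Section 2 fixes the notation. Section 3 compares the two condition numbers, and Section 4 contains the error analysis. Section 5 describes the series with a positive table. Section 6 gives examples and revisits an experiment of [5].

## 2. Preliminaries

### 2.1. The quotient-difference algorithm

Let $f(z)=\sum_{k\ge0}c_kz^k$ be a real formal power series with $c_0>0$. We assume throughout that all Hankel determinants $H_m^{(n)}=\det(c_{n+i+j})_{i,j=0}^{m-1}$, $n\ge0$, are nonzero, and we put $H_0^{(n)}=1$. Starting from $e_0^{(n)}=0$ and $q_1^{(n)}=c_{n+1}/c_n$, the `qd` algorithm computes

$$
e_m^{(n)}=q_m^{(n+1)}-q_m^{(n)}+e_{m-1}^{(n+1)},\qquad
q_{m+1}^{(n)}=\frac{e_m^{(n+1)}}{e_m^{(n)}}\,q_m^{(n+1)}. \tag{1}
$$

The *entries* are the $q_m^{(n)}$ and $e_m^{(n)}$ with $m\ge1$ and $n\ge0$. Replacing $f(z)$ by $f(-z)$ changes the sign of every entry.

Define a linear functional on polynomials by $\mathcal L(x^k)=c_k$. The Hadamard polynomial $P_m^{(n)}$ is the monic polynomial of degree $m$ with $\mathcal L(x^{n+j}P_m^{(n)})=0$ for $0\le j<m$. Put

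$$h_m^{(n)}=\mathcal L(x^{n+m}P_m^{(n)})=H_{m+1}^{(n)}/H_m^{(n)}.$$

The following identities are classical [2, Chapter 7]:

$$q_{m+1}^{(n)}=h_m^{(n+1)}/h_m^{(n)},\qquad e_m^{(n)}=h_m^{(n)}/h_{m-1}^{(n+1)}, \tag{2}$$

$$P_m^{(n)}=xP_{m-1}^{(n+1)}-q_m^{(n)}P_{m-1}^{(n)}, \tag{3}$$

$$P_m^{(n)}=P_m^{(n+1)}+e_m^{(n)}P_{m-1}^{(n+1)}. \tag{4}$$

Substituting (3) in (4) gives

$$P_m^{(n)}=xP_{m-1}^{(n+2)}-a_m^{(n)}P_{m-1}^{(n+1)},\qquad
a_m^{(n)}=q_m^{(n+1)}-e_m^{(n)}=q_m^{(n)}-e_{m-1}^{(n+1)}. \tag{5}$$

### 2.2. Positive tables

By (2), the table is positive exactly when the sign of each $H_m^{(n)}$ is independent of $n$. Then $h_m^{(n)}$ has a sign $s_m$, with $s_0=1$, and the whole column $e_m$ has the sign $s_ms_{m-1}$.

We recall Fekete's criterion [12, Chapter 2]: if, for each $r$, all $r\times r$ minors of a matrix with consecutive rows and columns have the same strict sign, then all its $r\times r$ minors have that sign. Thus the table is positive exactly when the matrix $(c_{i+j})_{i,j\ge0}$ is strictly sign regular.

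Write $\bar P_m^{(n)}(x)=(-1)^mP_m^{(n)}(-x)$. For a positive table, (3) shows that $\bar P_m^{(n)}$ has positive coefficients. Setting $x=0$ in (5) then gives $a_m^{(n)}>0$.

### 2.3. Condition numbers and rounding errors

The numbers of [5, Definition 2] are determined by $\operatorname{cond}(q_1^{(n)})=1$ and

$$
\begin{aligned}
|e_m^{(n)}|\operatorname{cond}(e_m^{(n)})&=|q_m^{(n+1)}|\operatorname{cond}(q_m^{(n+1)})+|q_m^{(n)}|\operatorname{cond}(q_m^{(n)})+|e_{m-1}^{(n+1)}|\operatorname{cond}(e_{m-1}^{(n+1)}),\\
\operatorname{cond}(q_{m+1}^{(n)})&=\operatorname{cond}(e_m^{(n+1)})+\operatorname{cond}(q_m^{(n+1)})+\operatorname{cond}(e_m^{(n)}),
\end{aligned}
$$

where the term containing $e_0$ is omitted. The true componentwise condition number of an entry $y$ is

$$\kappa(y)=\frac12\sum_k\Big|\frac{c_k}{y}\frac{\partial y}{\partial c_k}\Big|.$$

The factor $1/2$ makes $\kappa(q_1^{(n)})=1$. Both numbers are invariant under $z\mapsto-z$.

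Computed quantities carry a hat. We assume that $\hat q_1^{(n)}=q_1^{(n)}(1+\delta_0)$ and

$$
\begin{aligned}
\hat e_m^{(n)}&=\hat q_m^{(n+1)}(1+\delta_1)-\hat q_m^{(n)}(1+\delta_2)+\hat e_{m-1}^{(n+1)}(1+\delta_3),\\
\hat q_{m+1}^{(n)}&=\hat q_m^{(n+1)}\big(\hat e_m^{(n+1)}/\hat e_m^{(n)}\big)(1+\delta_4),
\end{aligned} \tag{6}
$$

where the $\delta_i$ depend on $m,n$ and satisfy $|\delta_i|\le\eta<1$.

Barring overflow and underflow, `qd` applied to rounded coefficients satisfies this model with $\eta=3u/(1-3u)$. By [5, Section 4 and Lemma 5], the two-word values carried by `Compqd` satisfy it with $\eta=O(u^2)$, provided, as assumed there, that the renormalizations are error-free.

## 3. Exactness of the condition numbers

**Theorem 1.** *Every entry satisfies $\kappa(y)\le\operatorname{cond}(y)$. Equality holds for all entries if and only if the table of $f(z)$ or of $f(-z)$ is alternating.*

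*Proof.* **Step 1: paths.** Form a directed graph on the coefficients and the entries. Draw an arrow $v\to y$ when $v$ occurs in the formula for $y$, and give it the weight $(v/y)\,\partial y/\partial v$ computed from that formula. The weight of a path is the product of the weights of its arrows.

By the chain rule, $(c_k/y)\,\partial y/\partial c_k$ is the sum of the weights of the paths from $c_k$ to $y$. By induction, $2\operatorname{cond}(y)$ is the sum of the absolute weights of all paths from coefficients to $y$. This proves the inequality.

Every entry can be reached from a coefficient. Hence equality holds everywhere if and only if any two paths with the same endpoints have the same sign.

**Step 2: necessity.** The three paths from $q_m^{(n+1)}$ to $q_{m+1}^{(n)}$ have weights

$$1,\qquad -q_m^{(n+1)}/e_m^{(n+1)},\qquad -q_m^{(n+1)}/e_m^{(n)}.$$

The three paths from $e_m^{(n+1)}$ to $e_{m+1}^{(n)}$ have weights

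$$e_m^{(n+1)}/e_{m+1}^{(n)},\qquad -q_{m+1}^{(n)}/e_{m+1}^{(n)},\qquad -q_{m+1}^{(n+1)}/e_{m+1}^{(n)}.$$

Suppose that each triple has one sign. By the first triple, the column $e_m$ has constant sign, opposite to that of $q_m^{(n)}$ for $n\ge1$. By the second, this sign is also opposite to that of the whole column $q_{m+1}$. Finally, $q_1^{(0)}=q_1^{(1)}-e_1^{(0)}$ has the sign of $q_1^{(1)}$. So all the $q$'s have one sign and all the $e$'s have the other.

**Step 3: sufficiency.** Put

$$\chi(c_k)=(-1)^k,\qquad \chi(q_m^{(n)})=\chi(e_m^{(n)})=(-1)^{m+n}. \tag{7}$$

In an alternating table the negative arrows are $c_n\to q_1^{(n)}$, $q_m^{(n+1)}\to e_m^{(n)}$ and $e_m^{(n)}\to q_{m+1}^{(n)}$. These are precisely the arrows along which $\chi$ changes. Every path from $v$ to $y$ therefore has the sign $\chi(v)\chi(y)$. ∎

For positive tables, $\kappa$ has a closed form in terms of

$$K_m^{(n)}=\mathcal L\big(x^n(\bar P_m^{(n)})^2\big)\big/|h_m^{(n)}|\ \ge1.$$

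**Lemma 1.** *For a positive table,*

$$2\kappa(q_{m+1}^{(n)})=K_m^{(n)}+K_m^{(n+1)},\qquad 2\kappa(e_m^{(n)})=K_m^{(n)}\pm K_{m-1}^{(n+1)},$$

*where $\pm$ is the sign of $e_m^{(n)}$. For either sign, $K_m^{(n)}+K_{m-1}^{(n+1)}\le2(2m+1)\kappa(e_m^{(n)})$.*

*Proof.* Differentiate $h_m^{(n)}=\mathcal L(x^n(P_m^{(n)})^2)$. By orthogonality the variation of $P_m^{(n)}$ contributes nothing, so $\partial h_m^{(n)}/\partial c_k$ is the coefficient of $x^{k-n}$ in $(P_m^{(n)})^2$. Thus

$$\frac{c_k}{h_m^{(n)}}\frac{\partial h_m^{(n)}}{\partial c_k}=(-1)^{k-n}s_m\,w_m^{(n)}(k),\qquad w_m^{(n)}(k)\ge0,\qquad\sum_kw_m^{(n)}(k)=K_m^{(n)}.$$

With (2), this proves the claims for $q_{m+1}^{(n)}$ and for $e_m^{(n)}>0$. If $e=e_m^{(n)}<0$, both remaining claims follow from

$$w_{m-1}^{(n+1)}(k)\le\frac m{m+1}\,w_m^{(n)}(k). \tag{8}$$

To prove (8), write $U=\bar P_m^{(n)}=\sum U_ix^i$ and $V=\bar P_{m-1}^{(n+1)}=\sum V_ix^i$. By (2), we must compare the coefficients of $x^r$, $r=k-n$, in $|e|xV^2$ and in $U^2$.

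Equations (3) and (4) give $V_i\le U_{i+1}$ and $|e|V_i\le U_i$. With $t_i=U_iU_{r-i}$, we obtain

$$\sum_i|e|V_iV_{r-1-i}\le\sum_i\min(t_i,t_{i+1})\le\sum_it_i-\max_it_i.$$

At most $m+1$ of the $t_i$ are nonzero, and (8) follows. ∎

## 4. Error analysis of the `qd` algorithm

In Subsections 4.1 and 4.2 the table is positive. The notation $A\lesssim B$ means $A\le B+O(\eta^2)$ as $\eta\to0$, with a constant that may depend on $f$ and on the indices. In such estimates, a computed quantity multiplied by a factor $O(\eta)$ may be replaced by its exact value.

### 4.1. Error analysis for the inner loop

For $j\ge0$ put

$$\psi_j(m,n)=\mathcal L(x^{n+j}P_m^{(n)}),\qquad S_j(m,n)=\mathcal L(x^{n+j}\bar P_m^{(n)})\ge|\psi_j(m,n)|,$$

and let $\psi_j(-1,n)=0$. Equations (3)–(5) give

$$\psi_j(m,n)=\psi_j(m-1,n+1)-q_m^{(n)}\psi_j(m-1,n), \tag{9}$$

$$\psi_{j+1}(m,n)=\psi_j(m,n+1)+e_m^{(n)}\psi_j(m-1,n+1), \tag{10}$$

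$$S_j(m,n)=S_j(m-1,n+1)+q_m^{(n)}S_j(m-1,n), \tag{11}$$

$$S_{j+1}(m,n)=S_j(m-1,n+2)+a_m^{(n)}S_j(m-1,n+1). \tag{12}$$

We have $\psi_0(0,n)>0$ and $\psi_0(m,n)=0$ for $m\ge1$. Induction on $j$ in (10) gives $s_m\psi_j(m,n)\ge0$. Hence there is no cancellation in any of (10), (11) and (12).

Define $\hat\psi_j$ by (9) with $\hat q$ in place of $q$, starting from $\hat\psi_j(0,n)=c_{n+j}$. Its defect in (10) is

$$Z_j(m,n)=\hat\psi_{j+1}(m,n)-\hat\psi_j(m,n+1)-\hat e_m^{(n)}\hat\psi_j(m-1,n+1),$$

with $Z_j(0,n)=0$.

**Lemma 2.** $|Z_j(m,n)|\lesssim4m\eta\,S_{j+1}(m,n)$.

*Proof.* Expanding by (9) gives

$$Z_j(m,n)=Z_j(m-1,n+1)-\hat q_m^{(n)}Z_j(m-1,n)+A\,\hat\psi_j(m-1,n+1)+B\,\hat\psi_j(m-2,n+1), \tag{13}$$

where the last term is absent for $m=1$, and

$$A=\hat q_m^{(n+1)}-\hat q_m^{(n)}+\hat e_{m-1}^{(n+1)}-\hat e_m^{(n)},\qquad
B=\hat e_{m-1}^{(n+1)}\hat q_{m-1}^{(n+1)}-\hat q_m^{(n)}\hat e_{m-1}^{(n)}.$$

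By (6),

$$|A|\lesssim\eta\big(q_m^{(n+1)}+q_m^{(n)}+|e_{m-1}^{(n+1)}|\big),\qquad|B|\lesssim\eta\,q_m^{(n)}|e_{m-1}^{(n)}|.$$

Write $Y=|\psi_j(m-1,n+1)|$, $Y'=|\psi_j(m-2,n+1)|$ and $S=S_{j+1}(m,n)$. The absence of cancellation in (10)–(12) yields

$$|e_m^{(n)}|Y\le S,\qquad a_m^{(n)}Y\le S,\qquad
q_m^{(n)}\big(Y+|e_{m-1}^{(n)}|Y'\big)=q_m^{(n)}|\psi_{j+1}(m-1,n)|\le S.$$

By (5), it follows that $q_m^{(n+1)}Y\le2S$ and $|e_{m-1}^{(n+1)}|Y\le\max(q_m^{(n)},a_m^{(n)})Y\le S$.

The last two terms of (13) therefore contribute at most $4\eta S+O(\eta^2)$. Induction on $m$, using (11), completes the proof. ∎

### 4.2. Rounding error bounds for positive tables

**Theorem 2.** *If the table is positive, then under the model (6),*

$$\frac{|\hat q_m^{(n)}-q_m^{(n)}|}{|q_m^{(n)}|}\le5m^2\,\eta\,\kappa(q_m^{(n)})+O(\eta^2),\qquad
\frac{|\hat e_m^{(n)}-e_m^{(n)}|}{|e_m^{(n)}|}\le30m^3\,\eta\,\kappa(e_m^{(n)})+O(\eta^2).$$

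*The constants in $O(\eta^2)$ may depend on $f$, $m$ and $n$.*

*Proof.* **Step 1: computed pivots.** Define $\hat h_0^{(n)}=c_n$ and $\hat h_m^{(n)}=\hat e_m^{(n)}\hat h_{m-1}^{(n+1)}$. By (6) and induction,

$$\hat q_{m+1}^{(n)}=\frac{\hat h_m^{(n+1)}}{\hat h_m^{(n)}}\,(1+\xi_m^{(n)}),\qquad|\xi_m^{(n)}|\lesssim(m+1)\eta. \tag{14}$$

Let $E(m,n)=\hat\psi_m(m,n)-\hat h_m^{(n)}$, so that $E(0,n)=0$. From (9) and (14),

$$\hat\psi_j(j+1,n)=E(j,n+1)-\hat q_{j+1}^{(n)}E(j,n)-\xi_j^{(n)}\hat h_j^{(n+1)}. \tag{15}$$

**Step 2: a bound for $E$.** Insert (15) in the definition of $Z_{m-1}(m,n)$. This gives

$$E(m,n)=E(m-1,n+2)-\big(\hat q_m^{(n+1)}-\hat e_m^{(n)}\big)E(m-1,n+1)+Z_{m-1}(m,n)-\xi_{m-1}^{(n+1)}\hat h_{m-1}^{(n+2)}.$$

The factor in parentheses is $a_m^{(n)}+O(\eta)$. By (12), we also have $|h_{m-1}^{(n+2)}|\le S_{m-1}(m-1,n+2)\le S_m(m,n)$. Lemma 2, (12) and induction now give

$$|E(m,n)|\lesssim\varepsilon_mS_m(m,n),\qquad\varepsilon_m=\varepsilon_{m-1}+5m\eta=\tfrac52m(m+1)\eta.$$

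**Step 3: approximate orthogonality.** By (15) and (11), $|\hat\psi_j(j+1,n)|\lesssim\varepsilon_{j+1}S_j(j+1,n)$. Equations (9) and (11) carry this bound to all later columns. Hence

$$|\hat\psi_j(m,n)|\lesssim\varepsilon_mS_j(m,n)\qquad(0\le j<m).$$

**Step 4: conclusion.** Let $\hat P_m^{(n)}$ be defined by (3) with $\hat q$ in place of $q$, and write $P_m^{(n)}=\sum p_jx^j$. Since $\hat P_m^{(n)}$ is monic of degree $m$,

$$h_m^{(n)}=\mathcal L\big(x^nP_m^{(n)}\hat P_m^{(n)}\big)=\sum_{j=0}^mp_j\hat\psi_j(m,n).$$

Steps 2 and 3 give

$$|\hat h_m^{(n)}-h_m^{(n)}|\lesssim\varepsilon_m\sum_{j=0}^m|p_j|S_j(m,n)=\varepsilon_mK_m^{(n)}|h_m^{(n)}|.$$

By (14) and Lemma 1, the relative error of $q_{m+1}^{(n)}$ is, to first order, at most

$$2\varepsilon_m\kappa(q_{m+1}^{(n)})+(m+1)\eta\le5(m+1)^2\eta\,\kappa(q_{m+1}^{(n)}).$$

That of $e_m^{(n)}$ is, to first order, at most

$$\varepsilon_m\big(K_m^{(n)}+K_{m-1}^{(n+1)}\big)\le5m(m+1)(2m+1)\eta\,\kappa(e_m^{(n)})\le30m^3\eta\,\kappa(e_m^{(n)}).\qquad∎$$

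For `Compqd` on a positive table, rounding the two-word result gives the relative error bound $u+Cm^2u^2\kappa(q_m^{(n)})+O(u^3)$, with $C$ an absolute constant. The same holds for $e_m^{(n)}$ with $m^3$ in place of $m^2$.

### 4.3. Backward error bounds for alternating tables

For alternating tables there is a bound with no remainder term.

**Theorem 3.** *Let the table be alternating, and let $y$ be $e_m^{(n)}$ or $q_{m+1}^{(n)}$ with $m\ge1$. Let $\Delta$ consist of $y$ and the entries from which it is computed. Put $\Gamma=\max_{v\in\Delta}\kappa(v)$ and $\theta=-(m+1)\log(1-\eta)$, and suppose that $4m\theta\Gamma\le1$.*

*Then the computation (6) of $\hat y$ does not break down. For some $t$ with $|t|\le\theta$, depending on $\hat y$, the value $\hat y$ is the exact entry of the series with coefficients $c_k\exp((-1)^kt/2)$. Moreover $|\log(\hat y/y)|\le2\theta\,\kappa(y)$.*

*Proof.* **Step 1: the perturbed tables.** Let $v(t)$ be the entries of the perturbed series, and let $\Gamma(t)=\max_{v\in\Delta}\operatorname{cond}(v(t))$. As long as the entries in $\Delta$ keep their signs, Step 3 of the proof of Theorem 1 gives

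$$\frac d{dt}\log|v(t)|=\chi(v)\operatorname{cond}(v(t)).$$

A path ending in $\Delta$ has at most $m$ arrows of nonconstant weight. Each such weight is, up to sign, a ratio of two entries. Hence

$$\Big|\frac d{dt}\log\operatorname{cond}(v(t))\Big|\le2m\Gamma(t).$$

Integration gives first $\Gamma(t)\le\Gamma/(1-2m\Gamma|t|)$, and then $\operatorname{cond}(v(t))\le2\operatorname{cond}(v)$ for $|t|\le\theta$. So the entries stay finite and keep their signs on this interval, and $|\log(y(t)/y)|\le2\theta\kappa(y)$.

**Step 2: comparison.** Put $v^\pm=|v(\pm\chi(v)\theta)|$. By (1) and (7), we have $q_1^{(l)\pm}=q_1^{(l)}\exp(\pm\theta)$ and

$$e_i^{(l)\pm}=q_i^{(l)\pm}+e_{i-1}^{(l+1)\pm}-q_i^{(l+1)\mp},\qquad
q_{i+1}^{(l)\pm}=q_i^{(l+1)\pm}e_i^{(l+1)\pm}/e_i^{(l)\mp}. \tag{16}$$

Let $\rho_i=(1-\eta)^{m+1-i}$, so that $\rho_i\le1$ for $i\le m+1$. We claim that the entries of $\Delta$ in the columns $q_i$ and $e_{i-1}$ are computed with the correct sign and satisfy

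$$\rho_i^{-1}v^-\le|\hat v|\le\rho_iv^+.$$

This is clear for $i=1$. If it holds for some $i\le m$, then (6) and (16) give

$$
\begin{aligned}
-\hat e_i^{(l)}&\le\rho_{i+1}\big(q_i^{(l)+}+e_{i-1}^{(l+1)+}\big)-\rho_{i+1}^{-1}q_i^{(l+1)-}\le\rho_{i+1}e_i^{(l)+},\\
-\hat e_i^{(l)}&\ge\rho_{i+1}^{-1}\big(q_i^{(l)-}+e_{i-1}^{(l+1)-}\big)-\rho_{i+1}q_i^{(l+1)+}\ge\rho_{i+1}^{-1}e_i^{(l)-}>0.
\end{aligned}
$$

The bounds for $\hat q_{i+1}^{(l)}$ follow, because $\rho_i\rho_{i+1}^2/(1-\eta)=\rho_{i+1}^3\le\rho_{i+1}$.

Thus $\hat y$ lies between $y(-\theta)$ and $y(\theta)$. The intermediate value theorem gives $t$. ∎

The rules (16) are those of interval arithmetic. So, under the same hypothesis, exact interval arithmetic started from the intervals $[q_1^{(l)-},q_1^{(l)+}]$ returns the true range of every entry in $\Delta$, with no overestimation.

## 5. The series with a positive table

We use Stieltjes' theorem [13] in the following form. A real sequence $(d_k)$ is the moment sequence of a nonnegative measure on $[0,\infty)$ if and only if $(d_{i+j})$ and $(d_{i+j+1})$ are positive semidefinite. We put $1/0=\infty$.

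**Theorem 4.** *Let the table of $f$ be positive. If no $e$-column is negative, then $(c_k)$ is a Stieltjes moment sequence. Otherwise the limits $\alpha_m=\lim_nq_m^{(n)}$ exist, $\infty>\alpha_1\ge\alpha_2\ge\dots\ge0$, and one of the following holds.*

*(a) There is a last negative column $e_M$. Then*

$$f(z)\prod_{i=1}^M(1-\alpha_iz)=\pi(z)\pm z^M\int_{[0,\alpha_{M+1}]}\frac{d\mu(x)}{1-xz},$$

*where $\pi$ is a polynomial of degree less than $M$ and $\mu$ is a finite positive measure.*

*(b) Infinitely many $e$-columns are negative. Let $\alpha=\lim_m\alpha_m$. Then*

$$f(z)=\sum_{m=0}^\infty\frac{\nu_mz^m}{(1-\alpha_1z)\cdots(1-\alpha_{m+1}z)},\qquad|\nu_m|^{1/m}\to0, \tag{17}$$

*and $f$ is meromorphic on the Riemann sphere minus $\{1/\alpha\}$. Its poles there, counted with multiplicity, are exactly the points $1/\alpha_m$ with $\alpha_m>\alpha$. It is not meromorphic at $1/\alpha$.*

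If no column is negative, all $H_m^{(n)}$ are positive and Stieltjes' theorem applies. In the rest of the proof we assume that some column is negative.

### 5.1. Limits of the columns

**Lemma 3.** *The limits $\alpha_m$ exist, are finite and are nonincreasing. Put*

$$Q_m=\prod_{i\le m}(x-\alpha_i),\qquad\sigma_m=(-1)^ms_m,\qquad d_m(k)=\sigma_m\mathcal L(x^kQ_m).$$

*Then $d_m(k)>0$ for all $m,k\ge0$, and $d_m(k)^{1/k}\to\alpha_{m+1}$ as $k\to\infty$. Moreover,*

$$d_{m-1}(k+1)-\alpha_md_{m-1}(k)=\begin{cases}\ \ d_m(k)&\text{if the column }e_m\text{ is negative},\\-d_m(k)&\text{if it is positive}.\end{cases} \tag{18}$$

*Proof.* Let $T_m^{(n)}=\sum_{i=1}^mq_i^{(n+m-i)}$. By (1), $T_m^{(n+1)}-T_m^{(n)}=e_m^{(n)}$, so each $T_m$ is monotone in $n$. One of them decreases. Hence the monotone sequence $q_1^{(n)}$ is bounded, and it converges.

Suppose that the first $m$ of the $q$-columns converge. Then $T_m$ converges, so $\sum_n|e_m^{(n)}|<\infty$. Also, $q_{m+1}^{(n)}=T_{m+1}^{(n)}-T_m^{(n+1)}$ has a limit $\alpha_{m+1}\in[0,\infty]$. If $\alpha_{m+1}>\alpha_m$, then $|e_m^{(n)}|$ would eventually increase by (1), which is impossible. This proves the first assertion, and (3) gives $P_m^{(n)}\to Q_m$.

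For $n\ge k$ let $D_m(k,n)=\sigma_m\mathcal L(x^kP_m^{(n)})$. We have $D_0(k,n)=c_k$, and $D_m(k,k)=0$ for $m\ge1$. By (4),

$$D_m(k,n)=\sum_{l=k}^{n-1}|e_m^{(l)}|\,D_{m-1}(k,l+1).$$

So $D_m(k,n)$ is nondecreasing in $n$, with limit $d_m(k)$. Consequently

$$c_k\,|e_1^{(k)}\cdots e_m^{(k)}|=D_m(k,k+1)\le d_m(k)\le d_{m-1}(k)\sum_{l\ge k}|e_m^{(l)}|.$$

We now obtain the growth rate by induction, starting from $c_k^{1/k}\to\alpha_1$. If $\alpha_m>0$, then $|e_i^{(k)}|^{1/k}\to\alpha_{i+1}/\alpha_i$ for $i\le m$ by (1), and the $k$-th roots of both bounds tend to $\alpha_{m+1}$. If $\alpha_m=0$, the upper bound suffices.

Finally, (18) expresses $Q_m=(x-\alpha_m)Q_{m-1}$. ∎

Note that $\sigma_md_m(k)$ is the coefficient of $z^{k+m}$ in

$$f_m(z)=f(z)\prod_{i\le m}(1-\alpha_iz).$$

Hence $f_m$ has radius of convergence exactly $1/\alpha_{m+1}$.

### 5.2. Proof of Theorem 4

*Proof of (a).* Fix $J$, and for $n\ge J$ let

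$$G_n=\big(\mathcal L(x^{i+k}P_M^{(n+i)})\big)_{0\le i,k<J}.$$

Let $g$ be its minor with rows $i_0,\dots,i_0+r-1$ and columns $k_0,\dots,k_0+r-1$.

Consider the minor of $(c_{i+k})$ with rows $i_0,\dots,i_0+M+r-1$ and columns $k_0,\dots,k_0+r-1,n,\dots,n+M-1$. By Fekete's criterion it has the sign of $H_{M+r}^{(0)}$.

For $i_0\le i<i_0+r$, replace the row belonging to $x^{i+M}$ by the combination of rows belonging to $x^iP_M^{(n+i)}$. This is a unit triangular transformation, and the new rows vanish in the last $M$ columns. The minor therefore equals $(-1)^{Mr}H_M^{(n+i_0)}g$.

Since $s_m=s_M$ for $m\ge M$, it follows that $g$ has the sign $\sigma_M^r$. By Fekete's criterion again, all minors of $\sigma_MG_n$ are positive.

Letting $n\to\infty$, we find that all minors of $(d_M(i+k))$ are nonnegative. By Stieltjes' theorem, $d_M(k)=\int x^kd\mu$ for a measure $\mu\ge0$ on $[0,\infty)$. By Lemma 3, $\mu$ is supported in $[0,\alpha_{M+1}]$. Summing the series of $f_M$ gives the formula. ∎

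*Proof of (b).* **Step 1.** We show that

$$d_m(k+1)\ge\alpha\,d_m(k)\qquad(m,k\ge0). \tag{19}$$

We may assume that $\alpha>0$. If the column $e_{m+1}$ is negative, (19) follows from (18). Such $m$ are unbounded, so it suffices to descend from $m+1$ to $m$ when the column $e_{m+1}$ is positive.

Put $g(k)=d_m(k+1)-\alpha d_m(k)$. By (18),

$$g(k+1)-\alpha_{m+1}g(k)=-\big(d_{m+1}(k+1)-\alpha d_{m+1}(k)\big)\le0.$$

If $g(k_0)<0$, then $g(k)\le\alpha^{k-k_0}g(k_0)$ for all $k\ge k_0$. The positive sequence $d_m(k)/\alpha^k$ would then decrease by at least a fixed amount at every step. This contradiction proves (19).

**Step 2.** Fix $\epsilon>0$, let $\lambda=\alpha+\epsilon$, and choose $m_0$ with $\alpha_{m_0+1}<\lambda$. By Lemma 3, $r_m=\sum_kd_m(k)\lambda^{-k}$ is finite for $m\ge m_0$.

Let $m>m_0$. If the column $e_m$ is negative, (18) gives

$$r_m=(\lambda-\alpha_m)r_{m-1}-\lambda d_{m-1}(0)\le\epsilon\,r_{m-1}.$$

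If it is positive, (18) and (19) give $d_m(k)\le(\alpha_m-\alpha)d_{m-1}(k)$, and again $r_m\le\epsilon\,r_{m-1}$.

Thus $d_m(0)=O(\epsilon^m)$ for every $\epsilon>0$. The numbers $\nu_m=\mathcal L(Q_m)=\sigma_md_m(0)$ therefore satisfy $|\nu_m|^{1/m}\to0$.

**Step 3.** Apply $\mathcal L$ to Newton's expansion, an identity of formal series in $z$:

$$\frac1{1-xz}=\sum_{m\ge0}\frac{Q_m(x)\,z^m}{(1-\alpha_1z)\cdots(1-\alpha_{m+1}z)}.$$

This gives (17) formally. On a compact subset of the sphere that avoids $1/\alpha$ and all the points $1/\alpha_i$, the functions $z/(1-\alpha_iz)$ are bounded uniformly in $i$. By Step 2, (17) converges uniformly there, and so it continues $f$ analytically.

Let $\beta>\alpha$ equal $\alpha_i$ exactly for $m_1<i\le m_2$. The same estimate shows that $(1-\beta z)^{m_2-m_1}f$ is holomorphic at $1/\beta$.

On the other hand, $f_{m_2-1}$ has radius of convergence $1/\beta$, and $1/\beta$ is its only possible singularity on that circle. So the pole has order exactly $m_2-m_1$.

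Finally, if $f$ were meromorphic at $1/\alpha$, it would be rational, and its large Hankel determinants would vanish. ∎

Combining Theorems 1 and 4 gives the following.

**Corollary 1.** *If $\operatorname{cond}(y)=\kappa(y)$ for every entry, then $f$ converges near $0$ and continues to a single-valued function, meromorphic on the sphere minus one point. Its singularities all lie in $(0,\infty]$ or all lie in $[-\infty,0)$.*

### 5.3. Sharpness

For a totally positive Toeplitz matrix the reciprocals of the poles are summable [10]. No such restriction holds here.

**Proposition 1.** *Every strictly decreasing positive sequence $(\alpha_m)$ occurs as the sequence of limits of a positive table, with any prescribed signs of the $e$-columns.*

*Proof.* Take $c_k=\sum_j\omega_j\alpha_j^k$ with $\omega_1=1$, giving $\omega_m\omega_{m+1}$ the sign prescribed for $e_m$. The Cauchy–Binet formula gives

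$$H_m^{(n)}=\sum_{|I|=m}\ \prod_{i\in I}\omega_i\alpha_i^n\prod_{\substack{i,l\in I\\i<l}}(\alpha_i-\alpha_l)^2.$$

Call $I=\{1,\dots,m\}$ the principal term. Choose $|\omega_j|>0$ successively so small that, for $n=0$ and each $m<j$, the terms with $\max I=j$ have total modulus at most $2^{-j}$ times that of the principal term.

The ratio of any other term to the principal one decreases in modulus to $0$ as $n$ grows. So $H_m^{(n)}$ has the sign of the principal term for all $n$ and is asymptotic to it. Now apply (2). ∎

The exceptional point in case (b) can always be moved to infinity without leaving the class. Let

$$(\mathcal E_\tau f)(z)=\frac1{1-\tau z}\,f\Big(\frac z{1-\tau z}\Big)$$

be the Euler transform, whose coefficients are $\mathcal L((x+\tau)^k)$.

**Proposition 2.** *In case (b), for every $\tau\ge-\alpha$, the series $\mathcal E_\tau f$ has a positive table with the same column signs as $f$. Hence the series of case (b) are exactly the transforms $\mathcal E_\tau g$, with $\tau\ge0$, of those series $g$ of case (b) that are meromorphic in $\mathbb C$.*

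*Proof.* Let $\beta=-\tau\le\alpha$ and $p_m^n=(-1)^mP_m^{(n)}(\beta)$. We claim that all $p_m^n$ are positive. For $\beta\le0$ this follows from Subsection 2.2. In general, (3) and (4) read

$$q_{m+1}^{(n)}p_m^n=p_{m+1}^n+\beta p_m^{n+1},\qquad p_m^n=p_m^{n+1}-e_m^{(n)}p_{m-1}^{n+1}. \tag{20}$$

Let $0<\beta<\alpha$, and fix a negative column $e_M$. For large $n$ the numbers $p_0^n,\dots,p_M^n$ are positive, since $P_m^{(n)}\to Q_m$. This property passes from $n+1$ to $n$: use the second relation in (20) for $m=M$, and then the first for $m=M-1,\dots,0$. As $M$ can be arbitrarily large, the claim follows.

For $\beta=\alpha>0$, continuity gives $p_m^n\ge0$. If $p_m^n=0$, then (20) gives $p_m^{n+1}=0$ and $p_{m-1}^{n+1}=0$. Repeating this contradicts $p_0^l=1$.

The series with coefficients $c_{k+1}-\beta c_k$ has the Hankel determinants $p_m^nH_m^{(n)}$, so it has the same sign pattern as $f$. It equals $((1-\beta z)f-c_0)/z$, so by Theorem 4 it also has the same $\alpha$.

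Iterating $n$ times shows that $\det\mathcal L((x+\tau)^nx^{i+j})_{i,j<m}$ has the sign of $H_m^{(0)}$. This is the Hankel determinant $H_m^{(n)}$ of $\mathcal E_\tau f$. For the last assertion, take $g=\mathcal E_{-\alpha}f$. ∎

## 6. Examples and applications

### 6.1. Computation of continued fractions

Let $c_k=4^{k^2}$. By (1),

$$q_m^{(n)}=4^{2n+4m-3},\qquad e_m^{(n)}=4^{2n+2m-1}(4^{2m}-1).$$

Since $0<e_m^{(n)}<q_m^{(n+1)}$, induction gives $\operatorname{cond}(q_{m+1}^{(n)})\ge3^m$.

On the other hand, scaling $(c_{n+i+j})$ symmetrically to unit diagonal gives the matrix $(4^{-(i-j)^2})$. By Gershgorin's theorem its eigenvalues lie in $[0.49,1.51]$. The number $K_m^{(n)}$ is a ratio of two of its Rayleigh quotients, so $\kappa(q_{m+1}^{(n)})<4$.

For these continued fraction coefficients, the bound of [5] is at least $3^mu$. Theorem 2 gives $20(m+1)^2\eta$ to first order.

### 6.2. Positivity cannot be dropped

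Let $(c_0,\dots,c_4)=(1,1,\epsilon,1,1)$. Then

$$e_2^{(0)}=\frac{H_3^{(0)}H_1^{(1)}}{H_2^{(0)}H_2^{(1)}}=\frac{2+\epsilon}{1+\epsilon}.$$

None of the four determinants vanishes at $\epsilon=0$, so $\kappa(e_2^{(0)})$ stays bounded as $\epsilon\to0^+$.

However, $e_2^{(0)}$ is computed as a sum containing $e_1^{(1)}=\epsilon^{-1}-\epsilon$. The model (6) thus allows an error of order $\eta/\epsilon$. Here $q_2^{(0)}=-1-\epsilon$ is negative.

### 6.3. Poles of meromorphic functions

Consider

$$f(z)=c_0\exp(\gamma z)\,\frac{\prod_i(1+\beta_iz)}{\prod_i(1-\alpha_iz)},\qquad\gamma>0,\quad\alpha_i,\beta_i\ge0,\quad\sum_i(\alpha_i+\beta_i)<\infty.$$

For these series $(-1)^{m(m-1)/2}H_m^{(n)}>0$ for all $m,n$ [14], so their tables are alternating. The test function

$$\frac{\exp z}{(z-1)(z-2)(z-3)(z-4)}$$

of [5, Section 6.3.2] has this form, and all its condition numbers are therefore exact. The other test function of [5] has poles of both signs, so Corollary 1 excludes exactness for it.

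Suppose that a positive table comes from $c_k=\sum_{j=1}^{m+1}\omega_j\alpha_j^k+O(r^k)$, with $\omega_j\ne0$ and $\alpha_1>\dots>\alpha_{m+1}>r>0$. Hadamard's asymptotic formulas [2] give $P_m^{(n)}\to Q_m$ and $h_m^{(n)}\sim\omega_{m+1}\alpha_{m+1}^nQ_m(\alpha_{m+1})^2$. By Lemma 1, as $n\to\infty$,

$$\kappa(q_{m+1}^{(n)})\sim\frac12\Big(1+\frac{\alpha_1}{\alpha_{m+1}}\Big)\Big|\frac{\omega_1}{\omega_{m+1}}\Big|\Big(\frac{\alpha_1}{\alpha_{m+1}}\Big)^n\prod_{j=1}^m\Big(\frac{\alpha_1+\alpha_j}{\alpha_j-\alpha_{m+1}}\Big)^2.$$

For the fourth pole of the test function this gives $\kappa(q_4^{(n)})\sim655360\exp(-3)\,4^n$. The table below compares this asymptotic value, for $u=2^{-53}$, with the relative errors obtained from [5, Table 3]. The values reported there correspond to $n=N-8$.

| $N$ | $\kappa$ | Algorithm | Predicted scale | Observed error |
|---|---|---|---|---|
| 24 | $1.4\cdot10^{14}$ | `qd` | $u\kappa=1.6\cdot10^{-2}$ | $4.8\cdot10^{-3}$ |
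| 34 | $1.5\cdot10^{20}$ | `Compqd` | $u^2\kappa=1.8\cdot10^{-12}$ | $1.2\cdot10^{-12}$ |
| 44 | $1.5\cdot10^{26}$ | `Compqd` | $u^2\kappa=1.9\cdot10^{-6}$ | $4.6\cdot10^{-7}$ |
| 54 | $1.6\cdot10^{32}$ | `Compqd` | $u^2\kappa=2.0$ | pole not found |

The observed losses are of the size that rounding the coefficients, to one or two words respectively, can already cause.

## 7. Conclusions

Up to the change $z\mapsto-z$, the condition numbers of [5] are exact at every entry precisely for alternating tables. On the larger class of positive tables they can be exponentially pessimistic, but to first order the `qd` algorithm is still as accurate as the data allow, up to a polynomial factor in $m$. The same sign condition forces the series to be a modified Stieltjes series or to be meromorphic outside a single point.

Two problems remain open. We have explicit bounds without a remainder term only for alternating tables. Also, Theorem 4 and Propositions 1 and 2 describe the singularities of the series with a positive table, but they do not parametrize all such series.
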